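# The Exponent 4/3 in Shuffled Variance-Reduced Extragradient: Lower and Upper Bounds for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Medyakov et al. (2025) proved that loopless variance-reduced Extragradient with shuffled data solves a strongly monotone finite-sum variational inequality in $O(n\kappa^2\log\frac1\varepsilon)$ oracle calls. They left open whether the rates of independent sampling can be reached. We show that this method, run with constant parameters, cannot reach them.

Let $n\ge3$ and let $\kappa$ exceed an absolute constant. Under the cyclic order, every step size, every refresh probability and every mixing weight $\alpha\ge1/2$ has worst-case cost $\Omega(n\kappa^{4/3}\log\frac1\varepsilon)$, already on linear problems in dimension four. The same holds for Shuffle Once at high accuracy. The method is therefore slower than deterministic Extragradient.

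With the standard refresh probability and mixing weight, we prove an upper bound that matches at high accuracy. It matches for $\kappa\le n^3$ in general, and for all $\kappa$ on unconstrained affine problems. With the same parameters, Random Reshuffling needs only $O((n\kappa+n^{1/3}\kappa^{4/3})\log\frac1\varepsilon)$ calls, which separates the two heuristics. For $\kappa\gtrsim n^{11}$ this last bound is tight when only the average operator is assumed strongly monotone.

## 1 Introduction

We study the variational inequality (VI)

$$\text{find } z^*\in\mathbb R^d \text{ such that } \langle F(z^*),z-z^*\rangle+g(z)-g(z^*)\ge0\ \text{ for all } z,\qquad F=\frac1n\sum_{i=0}^{n-1}F_i. \tag{1}$$

Here $g$ is proper, convex and lower semicontinuous, each $F_i$ is $L$-Lipschitz, $F$ is $\mu$-strongly monotone, and $\kappa=L/\mu$. Our main hard problems come from a familiar family.

**Example 1 (Regularized bilinear games).** Let $S$ be positive definite and let $K_i$ be skew-symmetric. The saddle function $\frac12x^\top Sx+x^\top K_iy-\frac12y^\top Sy$ has the operator $(Sx+K_iy,\ Sy+K_ix)$. On the invariant subspace $x=y$ it acts as $S+K_i$. Hence a lower bound for the operators $S+K_i$ is also a lower bound for such games.

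Stochastic methods for (1) evaluate one component per step. Implementations usually visit the components without replacement. The order may be a fixed cyclic one, one random order that is reused (Shuffle Once, SO), or a new random order in each epoch (Random Reshuffling, RR).

Medyakov et al. (2025) combined shuffling with variance-reduced Extragradient and obtained the complexity $O(n\kappa^2\log\frac1\varepsilon)$. They raised three points: the estimate might be improved, it is unknown whether independent sampling can be matched, and their analysis does not distinguish SO from RR. We address all three for their algorithm.

**Related Works.** Deterministic Extragradient (Korpelevich, 1976; Mokhtari et al., 2020) needs $\widetilde O(n\kappa)$ component evaluations. With independent sampling, variance reduction lowers this to $\widetilde O(n+\sqrt n\,\kappa)$ (Alacaoglu and Malitsky, 2022). That method uses the random snapshot refresh of loopless SVRG (Kovalev et al., 2020).

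For its shuffled version, $\widetilde O(n\kappa^2)$ is still the bound recorded in the survey of Emmanouilidis (2027), and we know of no lower bound specific to it. In minimization, shuffled variance-reduced methods have the guarantees $\widetilde O(n\kappa^{3/2})$ (Malinovsky et al., 2023) and $\widetilde O(n\kappa)$ (Huang et al., 2021).

The closest negative results concern methods without variance reduction. Chavdarova et al. (2019) showed that noise can make stochastic Extragradient diverge. Chae et al. (2024) proved divergence and lower bounds for its shuffled versions. Safran and Shamir (2020) and Kim et al. (2025) proved lower bounds for shuffled and cyclic SGD. In our linear examples every component vanishes at the solution, and the obstruction is an instability of the mean iterate.

**Table 1.** Oracle complexity, without logarithmic factors.

| Method | Sampling | Upper bound | Lower bound for the method |
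|---|---|---|---|
| Extragradient | Deterministic | $n\kappa$ | |
| Alacaoglu and Malitsky (2022) | Independent | $n+\sqrt n\,\kappa$ | |
| Medyakov et al. (2025) | RR / SO | $n\kappa^2$ | |
| Same method, this paper | Cyclic / SO | $n\kappa^{4/3}+\kappa^2/n$ (i) | $n\kappa^{4/3}$ (ii) |
| Same method, this paper | RR | $n\kappa+n^{1/3}\kappa^{4/3}$ | $n^{1/3}\kappa^{4/3}$ or $n^{1/5}\kappa^{6/5}$ (iii) |

(i) The second term is absent for affine operators with $g=0$. (ii) For large $\kappa$; under SO, at high accuracy. (iii) For $\kappa\gtrsim n^{11}$. The first bound is for a strongly monotone average, the second for strongly monotone components.

**Contributions.**

- *A lower bound that survives tuning.* For large $\kappa$, no constant step size, refresh probability and mixing weight $\alpha\ge1/2$ bring the cyclic method below $n\kappa^{4/3}$. The same is true of SO at high accuracy.
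- *A matching upper bound for $\kappa\le n^3$.* It covers every fixed order, nonlinear operators and any regularizer. The proof uses the randomness of the refresh times to remove the leading bias of the order.
- *A separation of RR from SO.* At high accuracy, RR is faster in the worst case by a factor of order at least $\min\{\kappa^{1/3},n^{2/3}\}$. Its cost is nevertheless superlinear in $\kappa$ when $\kappa\gtrsim n^{11}$.

## 2 Setup

**Assumptions.** All operators are defined on $\mathbb R^d$, and $n\ge3$.

**Assumption 1.** Each $F_i$ is $L$-Lipschitz.

**Assumption 2.** Each $F_i$ is $\mu$-strongly monotone.

**Assumption 2′.** The average $F$ is $\mu$-strongly monotone.

Assumptions 1 and 2 are those of Medyakov et al. (2025). Our upper bounds need only the weaker Assumption 2′.

**Algorithm.** We number the iterations consecutively across epochs. Algorithm 3 of Medyakov et al. (2025) takes a starting pair $(z_0,\omega_0)$, a step size $\gamma$, a mixing weight $\alpha$ and a refresh probability $p$. It iterates

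$$\begin{aligned}
\bar z_t&=\alpha z_t+(1-\alpha)\omega_t,\\
y_t&=\operatorname{prox}_{\gamma g}\big(\bar z_t-\gamma F(\omega_t)\big),\\
z_{t+1}&=\operatorname{prox}_{\gamma g}\big(\bar z_t-\gamma[F(\omega_t)+F_{i_t}(y_t)-F_{i_t}(\omega_t)]\big),\\
\omega_{t+1}&=z_t \text{ with probability } p \text{ (a refresh), and }\ \omega_{t+1}=\omega_t \text{ otherwise.}
\end{aligned}\tag{2}$$

The refresh coins are independent of each other and of the indices. A *fixed order* is $i_t=\sigma(t\bmod n)$ for a permutation $\sigma$. The cyclic order has $\sigma=\mathrm{id}$, and SO draws $\sigma$ uniformly. The *standard parameters* are $p=1-\alpha=1/n$. Their Theorem 2 is proved for these values and $\gamma\le\mu/(6nL^2)$.

As in that paper, an iteration costs $2+np$ oracle calls on average, and the error is

$$V_t=\mathbb E\|z_t-z^*\|^2+\mathbb E\|\omega_t-z^*\|^2 .$$

Accuracy $\varepsilon\in(0,1)$ means $V_T\le\varepsilon V_0$. The letters $c,C$ and the symbols $O,\Omega$ refer to positive absolute constants, which may change between occurrences.

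## 3 Algorithms and Convergence Analysis

### 3.1 Cyclic Order and Shuffle Once

We first find step sizes at which the method is unstable.

**Theorem 1.** *There are absolute constants $C_0,\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $\alpha\in[\frac12,1)$, $p\in(0,1]$ and*

$$\gamma\ge\gamma_0:=C_0\,\frac{p+1-\alpha+1/n}{L\kappa^{1/3}} .$$

*(a) There are a linear problem in dimension at most four, with $g=0$ and satisfying Assumptions 1 and 2, a starting pair, and a number $q>1$ such that, for all $T$,*

$$V_T\ge q^TV_0\ \text{ under the cyclic order},\qquad V_T\ge q^TV_0/n!\ \text{ under SO}.$$

*(b) Suppose also that the parameters are standard and $\kappa\ge\kappa_0n$. There are a problem in dimension at most $4\,n!+n+1$, with $g=0$ and satisfying Assumptions 1 and 2, and a starting pair, such that under every fixed order $V_T\to\infty$ and $V_T\ge\kappa^{-17}V_0$ for all $T$.*

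**Corollary 1.** *Let $\kappa\ge\kappa_0$. For every $\gamma>0$, $\alpha\in[\frac12,1)$ and $p\in(0,1]$, there are a problem satisfying Assumptions 1 and 2 and a starting pair for which accuracy $\varepsilon$ requires*

$$\Omega\Big(n\kappa^{4/3}\log\frac1\varepsilon\Big)\ \text{ oracle calls.}$$

*Under the cyclic order this holds for all $\varepsilon$. Under SO it holds for $\varepsilon<1/n!$. Under SO with standard parameters and $\kappa\ge\kappa_0n$, it also holds for $\varepsilon<\kappa^{-17}$.*

The exponent has an informal explanation. Take standard parameters and put $h=n\gamma L$. A mode that rotates by a small angle $\phi$ per epoch is damped at a rate of order $\phi^2+h/\kappa$. The cyclic order can couple it to a second mode and feed it at rate $h^2\phi$. With $\phi\asymp h^2$, the mode grows as soon as $h^4\gg h/\kappa$. The next theorem shows that, for $\kappa\le n^3$, nothing worse can happen.

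**Theorem 2.** *Suppose Assumptions 1 and 2′ hold and the parameters are standard. Under any fixed order, and hence under SO, every step size*

$$\gamma\le\frac{c}{nL}\min\Big\{\kappa^{-1/3},\frac{n^2}{\kappa}\Big\}$$

*gives*

$$V_T\le Cn\kappa\Big(1-\frac{\gamma\mu}8\Big)^TV_0 .$$

*If all $F_i$ are affine and $g=0$, the term $n^2/\kappa$ can be omitted.*

**Corollary 2.** *With the largest such step size, accuracy $\varepsilon$ is reached in*

$$O\Big(\Big(n\kappa^{4/3}+\frac{\kappa^2}n\Big)\log\frac{n\kappa}\varepsilon\Big)\ \text{ oracle calls.}$$

*The term $\kappa^2/n$ is absent for affine operators with $g=0$.*

**Remark 1.** For $\kappa_0\le\kappa\le n^3$ and standard parameters, the critical step size is thus $\Theta(1/(nL\kappa^{1/3}))$. The optimally tuned complexity is $\Theta(n\kappa^{4/3}\log\frac1\varepsilon)$ once $\varepsilon\le1/(n\kappa)$ and $\varepsilon$ is in the range of Corollary 1. On unconstrained affine problems the restriction $\kappa\le n^3$ is unnecessary; there the range for SO is $\varepsilon<1/n!$.

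Each term of the sampling error in (2) can be as large as the earlier analysis assumes, so the gain must come from cancellation. The random refreshes make the position of the iterate forget the position within the epoch. This lets us write the leading error as a telescoping sum, even for nondifferentiable operators.

### 3.2 Random Reshuffling

**Theorem 3.** *Suppose Assumptions 1 and 2′ hold and the parameters are standard. Under RR, every step size $\gamma\le\frac cL\min\{n^{-1},(n\kappa)^{-1/3}\}$ gives*

$$V_T\le\Big(1-\frac{\gamma\mu}4\Big)^TV_0 .$$

*The largest such step size reaches accuracy $\varepsilon$ in $O\big((n\kappa+n^{1/3}\kappa^{4/3})\log\frac1\varepsilon\big)$ oracle calls.*

**Theorem 4.** *Let the parameters be standard and $\kappa\ge Cn^{11}$. For every $\gamma>0$ there are linear problems in dimension at most two, with $g=0$, and starting pairs, for which reaching accuracy $\varepsilon$ at the end of an RR epoch requires*

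*(a) $\Omega\big(n^{1/3}\kappa^{4/3}\log\frac1\varepsilon\big)$ oracle calls, under Assumptions 1 and 2′;*

*(b) $\Omega\big(n^{1/5}\kappa^{6/5}\log\frac1\varepsilon\big)$ oracle calls, under Assumptions 1 and 2.*

**Remark 2.** Part (a) matches Theorem 3. Comparing Theorem 3 with Corollary 1 separates RR from SO by the factor $\Omega(\min\{\kappa^{1/3},n^{2/3}\})$. Part (b) shows that, under the original assumptions, reshuffling does not restore a linear dependence on $\kappa$.

## 4 Conclusion

The quadratic dependence on $\kappa$ in the estimate of Medyakov et al. (2025) can be reduced to $\kappa^{4/3}$ in the regimes above, and for a fixed order it cannot be reduced further. The lower bounds concern the iterates of (2) with constant parameters, and the hard problem depends on those parameters. They do not exclude faster shuffling methods of a different design.

Two gaps remain. We do not know whether the term $\kappa^2/n$ is necessary when $\kappa>n^3$. For RR under Assumption 2 and fixed $n$, we only place the exponent of $\kappa$ in $[6/5,4/3]$.

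---

## Appendix A. Basic Inequalities

Throughout the appendices, $z^*=0$ and $m=\gamma\mu$. We use Young's inequality, nonexpansiveness of the proximal map, and the following fact.

**(Root)** If $c_1\neq0$, the polynomial $c_2s^2+c_1s+c_0$ has a complex root with $|s|\le2|c_0/c_1|$.

For the upper bounds the parameters are standard, and we write

$$h=n\gamma L,\qquad G_t=F_{i_t}-F,\qquad \mathcal V_t=\|z_t\|^2+\|\omega_t\|^2,$$

$$a_t^2=\|y_t-z_t\|^2+\|y_t-\omega_t\|^2,\qquad b_t=\langle G_t(y_t)-G_t(\omega_t),y_t\rangle .$$

Thus $m=hp/\kappa$ and $G_t$ is $2L$-Lipschitz. The symbol $\mathbb E_t$ averages over the coin of step $t$ only. Since $0=\operatorname{prox}_{sg}(-sF(0))$ for every $s>0$, the norms of $y_t$ and $z_{t+1}$ are $O(\sqrt{\mathcal V_t})$ when $h\le1$.

The next lemma is the one-step estimate of Alacaoglu and Malitsky (2022) and Medyakov et al. (2025), with the bias term kept.

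**Lemma 1.** *Under Assumptions 1 and 2′, if $h\le1/3$, then*

$$\mathbb E_t\mathcal V_{t+1}\le(1-m/2)\mathcal V_t-\tfrac p2a_t^2-2\gamma b_t .$$

*Proof.* Add the optimality inequalities of $z_{t+1}$ and $y_t$, tested at $0$ and $z_{t+1}$ respectively. Expanding the inner products gives

$$\begin{aligned}
\|z_{t+1}\|^2\le{}&\alpha\|z_t\|^2+p\|\omega_t\|^2-\|z_{t+1}-y_t\|^2-\alpha\|y_t-z_t\|^2-p\|y_t-\omega_t\|^2\\
&+2\gamma\langle F_{i_t}(\omega_t)-F_{i_t}(y_t),z_{t+1}-y_t\rangle-2\gamma\big[\langle F(y_t),y_t\rangle+g(y_t)-g(0)\big]-2\gamma b_t .
\end{aligned}$$

The first term of the second line is at most $\gamma^2L^2\|y_t-\omega_t\|^2+\|z_{t+1}-y_t\|^2$. The bracket is at least $\mu\|y_t\|^2$, and $2\|y_t\|^2\ge\mathcal V_t/2-a_t^2$. Finally, add $\mathbb E_t\|\omega_{t+1}\|^2=p\|z_t\|^2+\alpha\|\omega_t\|^2$ and use $\gamma^2L^2+m\le p/2$ and $\alpha\ge p$. ∎

## Appendix B. Lower Bounds for a Fixed Order

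### B.1 Mean dynamics

We identify $\mathbb C^k$ with $\mathbb R^{2k}$. Let $g=0$ and $F_i(z)=\gamma^{-1}A_iz$, and let $A$ be the average of the matrices $A_i$. Given the indices, let $\bar d_t$ and $\bar\omega_t$ be the means of $z_t-\omega_t$ and $\omega_t$ over the coins. Then (2) gives

$$\bar d_{t+1}=(I-A_{i_t})(\alpha\bar d_t-A\bar\omega_t)-p\bar d_t,\qquad\bar\omega_{t+1}=\bar\omega_t+p\bar d_t. \tag{3}$$

By Jensen's inequality, $V_t\ge\|\mathbb Ez_t\|^2+\|\mathbb E\omega_t\|^2$. Put $\bar p=p+1-\alpha$ and

$$\mathcal D(s,\chi)=(1+ps+p)s-(1-\chi)(\alpha s-\chi)=ps^2+(\bar p+\alpha\chi)s+\chi(1-\chi).$$

Suppose all $A_i$ equal a scalar $\chi$ and $\mathcal D(s,\chi)=0$. With $\lambda=1+ps$, the pair $\bar\omega_t=\lambda^t$, $\bar d_t=s\lambda^t$ solves (3). This gives two problems whose behavior does not depend on the order.

- **Large steps.** If $\gamma L>1$, take $F_i=LI$. Then $\mathcal D(0,\gamma L)<0$, so there is a root $s>0$, and $V_T\ge\lambda^{2T}V_0$ with $\lambda>1$. This settles all our lower bounds for such $\gamma$. From now on $\gamma L\le1$, so $m\le1/\kappa$.
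- **Slow problem.** Take $F_i=\mu I$. By (Root), whenever $2pm\le\bar p$, some starting pair gives

$$V_T\ge(1-2pm/\bar p)^{2T}V_0. \tag{4}$$

### B.2 Proof of Theorem 1(a)

**The problem.** Let $K$ be a large absolute constant, fixed below, and let $\kappa_0\ge K^4$. Put $x=\max\{\bar p/2,K^4m\}\le1$. Let $\theta$ be the smallest multiple of $2\pi/n$ that is at least $x$. Either $\theta=2\pi/n$ or $\theta\le2x$. Therefore

$$\theta\le2\pi/3,\qquad \sin\theta\ge0.4\,\theta,\qquad p\le\bar p\le2\theta .$$

Define

$$\zeta=e^{\mathrm i\theta},\qquad\nu=\sqrt{m/\theta}\le K^{-2},\qquad\beta=\theta\sqrt{K\nu},\qquad A_j=\begin{pmatrix}\chi&-\beta\zeta^{-j}\\ \beta\zeta^{j}&m\end{pmatrix},$$

with $\chi\in\mathbb C$ to be chosen. The off-diagonal part is skew-Hermitian and averages to zero. So $A=\operatorname{diag}(\chi,m)$, and Assumption 2 holds if $\operatorname{Re}\chi\ge m$. Components that are rotations of one another were also used by Kim et al. (2025) for cyclic SGD.

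**The characteristic equation.** Put $s=-\mathrm i\nu$ and $\lambda=1+ps$, so that $|\lambda|>1$. Put $s'=(\lambda\zeta-1)/p$. Substitute

$$\bar\omega_t=\big(\lambda^tw_1,\ (\lambda\zeta)^tw_2\big),\qquad\bar d_t=\big(s\lambda^tw_1,\ s'(\lambda\zeta)^tw_2\big)$$

into (3) with the cyclic order. The recursion holds exactly when

$$\mathcal D(s,\chi)w_1=\beta(\alpha s'-m)w_2,\qquad\mathcal D(s',m)w_2=-\beta(\alpha s-\chi)w_1 .$$

Let $R=\mathcal D(s',m)/(\alpha s'-m)$ and $W=\beta^2/R$; the estimates below show that both are well defined. A nonzero solution exists if $\mathcal D(s,\chi)+W(\alpha s-\chi)=0$, that is, if

$$\chi(1+\alpha s-W-\chi)=-s(\bar p+ps+\alpha W). \tag{5}$$

**Solving for $\chi$.** In this paragraph the implied constants do not depend on $K$. We have $|\lambda\zeta-\zeta|\le2\theta\nu$, so $|s'|\ge1/8$ for large $K$. Since $m=\theta\nu^2$ and $\alpha\ge1/2$,

$$R=\frac{\lambda\zeta+p}{\alpha-m/s'}-1+m=\frac{\zeta-1+\bar p}{\alpha}+O(\theta\nu).$$

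Hence $\operatorname{Im}R\ge\theta/3$ and $|R|\le7\theta$. It follows that

$$|W|\le3K\theta\nu,\qquad-\operatorname{Im}W\ge K\theta\nu/147 .$$

Because $K^2\nu\le1$, we also have $|W|=O(\theta/K)$ and $|W|^2=O(\theta\nu)$. By (Root), equation (5) has a solution $\chi=O(\theta\nu)$. For this solution,

$$\chi=\mathrm i\nu\,\frac{\bar p+\alpha W+O(\theta\nu)}{1-W+O(\nu)}=\mathrm i\nu\big[\bar p+(1+p)W+O(\theta\nu)\big].$$

Thus $\operatorname{Re}\chi\ge(K/147-C)\,\theta\nu^2\ge m$ once $K$ is large enough. We now fix $K$.

**The Lipschitz constant.** We have

$$\|A_j\|\le\max\{|\chi|,m\}+\beta\le C\theta^{3/4}m^{1/4}.$$

This is at most $\gamma L=\kappa m$ provided that $\theta\le c\kappa^{4/3}m$. Now $\theta\le\bar p/2+K^4m+2\pi/n$, and $\gamma\ge\gamma_0$ means $\kappa^{4/3}m\ge C_0(\bar p+1/n)$. So Assumption 1 holds when $C_0$ and $\kappa_0$ are large enough.

Starting from this solution gives $V_T\ge|\lambda|^{2T}V_0$. Under SO the cyclic order is drawn with probability $1/n!$. ∎

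### B.3 Proof of Theorem 1(b)

We let the iterate record the permutation and then excite a block that is unstable for that permutation. Storing the sample in the iterate is an idea from generalization lower bounds, such as Schliserman et al. (2024).

**The unstable block.** Enlarge $C_0$ and $\kappa_0$, and take the matrices $A_j$ of B.2 for the constants $(L/2,3\mu)$. With $Q=\operatorname{diag}(1,\zeta)$ we have $A_t=Q^tA_0Q^{-t}$, and $Q$ commutes with $A$. So under the cyclic order, $X_t=(Q^{-t}\bar d_t,Q^{-t}\bar\omega_t)$ satisfies $X_{t+1}=MX_t$ for a fixed matrix $M$ with the eigenvalue $\lambda$.

Let $\ell=(\ell_d,\ell_\omega)$ be a unit left eigenvector for $\lambda$. The first block column of $M$ gives

$$\lambda\ell_d=\ell_dQ^{-1}\big(\alpha(I-A_0)-pI\big)+p\,\ell_\omega Q^{-1}.$$

Therefore $\|\ell_d\|\ge cp$. Choose a unit vector $k\in\mathbb C^2$ with $|\ell_dQ^{-1}k|=\|\ell_d\|$.

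**The problem.** The variables are $x\in\mathbb R$, $r\in\mathbb R^n$, and one $w_\sigma\in\mathbb C^2$ for each permutation $\sigma$. With $\mathbf e_i$ the standard basis vectors, set

$$F_i(x,r,w)=\Big(3\mu x,\ \ 3\mu r+\mu x\,\mathbf e_i,\ \ \big(\gamma^{-1}A_{\sigma^{-1}(i)}w_\sigma+\mu\,\phi_\sigma(x,r)\,k\big)_\sigma\Big).$$

The functions $\phi_\sigma$ are defined below; they do not affect the dynamics of $(x,r)$. Start from $z_0=\omega_0=(1,0,0)$. Superscripts denote coordinates.

Let $\mathcal E$ be the event that there is no refresh in steps $0,\dots,n$. Its probability is $\alpha^{n+1}\ge1/6$. Put $\varrho=\alpha(1-3m)$. Since $m\le1/(\kappa_0n)$, we may assume $\varrho^{n+1}\ge1/6$ and $3m(n+2)\le1/12$.

**The coordinate $x$ is a clock.** It obeys

$$z^x_{t+1}=\varrho z_t^x+\big(p(1-3m)+9m^2\big)\omega^x_t .$$

The coefficients are nonnegative and their sum is less than one. By induction, for all outcomes of the coins, $0\le z^x_{t+1}\le z^x_t\le\omega^x_t$. Consequently $y^x_t\le\omega_t^x$ and $y_t^x\le z^x_{t+1}$.

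On $\mathcal E$, for $t\le n+1$,

$$y_t^x=1-u_t,\qquad z^x_{t+1}=y^x_t+3mu_t,\qquad u_t=3m\sum_{j=0}^t\varrho^j .$$

This gives

$$y_t^x\ge y_n^x+m/2\ \ (t<n),\qquad z_{n+1}^x\ge y_n^x+9m^2,\qquad z^x_{n+2}\le y_n^x-m/4 .$$

Every snapshot is one of the points $z_t$. So on $\mathcal E$, every $\omega_t$, and every $y_t$ with $t\neq n$, has its $x$-coordinate at distance at least $9m^2$ from $y_n^x$.

**The coordinates $r$ record the order.** On $\mathcal E$, for $t<n$,

$$y^r_0=-mp\mathbf 1,\qquad y^r_{t+1}=\varrho y^r_t+\alpha mu_t\mathbf e_{i_t}-mp\mathbf 1 .$$

Under the order $\sigma$, coordinate $\sigma(t)$ of $y_n^r$ therefore equals $\alpha mu_t\varrho^{n-1-t}$ plus a constant independent of $t$ and $\sigma$. Consecutive values increase by $3\alpha m^2\varrho^{n-2-t}\ge m^2/3$. Hence the points $P_\sigma=(y_n^x,y_n^r)$ are at mutual distance at least $m^2/3$. Define

$$\phi_\sigma(x,r)=\big(m^2/6-\|(x,r)-P_\sigma\|\big)_+ .$$

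These functions are positive on disjoint balls, so the vector-valued map $(\phi_\sigma)_\sigma$ is $1$-Lipschitz. They vanish at the origin. Each $F_i$ is thus a $3\mu$-strongly monotone, $L/2$-Lipschitz linear map plus a $2\mu$-Lipschitz map. Assumptions 1 and 2 hold, and $z^*=0$.

**Divergence.** Fix the order $\sigma$ and condition on $\mathcal E$. The function $\phi_\sigma$ is nonzero at exactly one evaluation point, namely $y_n$. After step $n$, block $\sigma$ therefore has $z_{n+1}=-m^3k/6$ and $\omega_{n+1}=0$. From then on its mean follows (3) with the cyclic order. Pairing with $\ell$ gives

$$V_T\ge c\,p^2m^6|\lambda|^{2(T-n-1)}\qquad(T>n).$$

Here $p\ge1/\kappa$ and $m\ge\kappa^{-7/3}$. So $V_T\to\infty$, and $V_T\ge c\kappa^{-16}\ge\kappa^{-17}V_0$. For $T\le n$, the coordinate $\omega^x_T$ gives $V_T\ge1/6$. ∎

### B.4 Proof of Corollary 1

If $\gamma\ge\gamma_0$, Theorem 1 shows that the stated accuracy is never reached. If $\gamma<\gamma_0$, then

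$$2pm/\bar p\le2C_0(p+1/n)\kappa^{-4/3},$$

which is at most $1/2$ after enlarging $\kappa_0$. By (4), we need $T\ge c\,\kappa^{4/3}(p+1/n)^{-1}\log\frac1\varepsilon$. Each iteration costs $2+np\ge n(p+1/n)$ calls. ∎

## Appendix C. Upper Bound for a Fixed Order

Fix the order. Then $G_t$ is $n$-periodic in $t$ and $\sum_{t=0}^{n-1}G_t=0$. We take $h$ below a small absolute constant.

### C.1 A corrector for the bias

We first treat a simplified process in which $z$ relaxes toward $\omega+v$ for a constant vector $v$. We approximately solve its Poisson equation, a standard device in stochastic approximation (Benveniste et al., 1990).

**Lemma 2.** *There are $CL$-Lipschitz maps $U_t(z,\omega,v)\in\mathbb R^d$ with $U_t(\omega,\omega,0)=0$ such that, with $z^+=\alpha z+p(\omega+v)$ and $\Delta=\|z-\omega\|+\|v\|$,*

$$U_t(z,\omega,v)-\alpha U_{t+1}(z^+,\omega,v)-pU_{t+1}(z^+,z,v)=p\big[G_t(z^+)-G_t(\omega)\big]+O(Lp^2\Delta). \tag{6}$$

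*If the operators are affine, the error term can be taken to be zero.*

*Proof.* For affine operators, let $B_t$ be the linear part of $G_t$ and take

$$U_t=\alpha p\sum_{k\ge0}(1-2p)^kB_{t+k}\Big(z-\omega-\frac v2\Big)-\frac{p(1+p)}2\sum_{k=0}^{t-1}B_kv .$$

Both sums contribute $O(L)$ to the Lipschitz constant, because $B_t$ sums to zero over a period. Identity (6) follows from

$$z^+-\alpha\omega-pz-v/2=(1-2p)(z-\omega-v/2).$$

In general we pass to continuous time. Let $\tau=-\ln\alpha\le2p$ and $P=n\tau\in[1,2]$. Put $G(s,\cdot)=G_{\lfloor s/\tau\rfloor}$. For $a\ge0$, write $z(a)=e^{-a}z+(1-e^{-a})(\omega+v)$. Define

$$H(s,z,\omega,v)=\int_0^\infty e^{-a}\big[G(s+a,z(a))-G(s+a,\omega)\big]\,da .$$

This map is $CL$-Lipschitz in $(z,\omega,v)$ and vanishes at $(\omega,\omega,0)$. As a function of $s$, it is $P$-periodic with mean zero.

Let $T_1,T_2,\dots$ be independent standard exponential variables. Put $S_k=\sum_{l\le k}T_l$ and $Y_k=\sum_{l\le k}(1-e^{-T_l})$. Define

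$$W(s,\omega,v)=\sum_{k\ge0}\mathbb E\,H(s+S_k,\ \omega+Y_kv,\ \omega+Y_kv,\ v).$$

We prove convergence by a Doeblin argument. The variables $e^{-T_1}$ and $e^{-T_2}$ are uniform on $(0,1)$. Their sum $\Sigma=2-Y_2$ and product $\Pi=e^{-S_2}$ have joint density

$$2(\Sigma^2-4\Pi)^{-1/2}\ge2\qquad\text{on }\{0<\Sigma<1,\ 0<\Pi<\Sigma^2/4\}.$$

So $(S_2,Y_2)$ has density at least $2e^{-5}$ on $[3,5]\times(1,3/2)$. Hence the law of $(S_2\bmod P,\,Y_2)$ is a mixture in which, with weight $e^{-5}$, the first coordinate is uniform and independent of the second.

Apply this to successive pairs of the $T_l$. Outside an event of probability $(1-e^{-5})^{\lfloor k/2\rfloor}$, the variable $S_k\bmod P$ is uniform and independent of $Y_k$, and the contribution to the $k$-th term is zero. Since $0\le Y_k\le k$, that term has Lipschitz constant at most $CL(1+k)(1-e^{-5})^{\lfloor k/2\rfloor}$. It also vanishes at $v=0$. Thus the series converges, $W$ is $CL$-Lipschitz in $(\omega,v)$, and $\|W\|\le CL\|v\|$.

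Now set

$$U(s,z,\omega,v)=H(s,z,\omega,v)+\int_0^\infty e^{-a}W(s+a,z(a),v)\,da .$$

Conditioning on $T_1$ shows that $U(s,\omega,\omega,v)=W(s,\omega,v)$. Splitting both integrals at $b>0$ gives

$$\begin{aligned}
U(s,z,\omega,v)={}&\int_0^be^{-a}\big[G(s+a,z(a))-G(s+a,\omega)+W(s+a,z(a),v)\big]da\\
&+e^{-b}U(s+b,z(b),\omega,v).
\end{aligned}\tag{7}$$

With $z=\omega$, this yields $\|W(s+b,\omega,v)-W(s,\omega,v)\|\le CLb\|v\|$.

Put $U_t=U(t\tau,\cdot)$, and use (7) with $s=t\tau$ and $b=\tau$. Then $e^{-\tau}=\alpha$ and $z(\tau)=z^+$. For $0\le a<\tau$, the point $z(a)$ is within $p\Delta$ of both $z$ and $z^+$. Therefore

$$G(s+a,z(a))=G_t(z^+)+O(Lp\Delta),\qquad W(s+a,z(a),v)=U_{t+1}(z^+,z,v)+O(Lp\Delta).$$

Since $\int_0^\tau e^{-a}da=p$, identity (6) follows. ∎

### C.2 Comparison with the simplified process

Put $\Gamma=n\gamma$ and

$$x_t=\operatorname{prox}_{\Gamma g}\big(\omega_t-\Gamma F(\omega_t)\big),\qquad v_t=x_t-\omega_t,\qquad\xi_t=-v_t-\Gamma F(\omega_t).$$

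Since $\xi_t\in\partial(\Gamma g)(x_t)$, the convex function

$$D_t(z)=\Gamma g(z)-\Gamma g(x_t)-\langle\xi_t,z-x_t\rangle$$

is nonnegative and vanishes at $x_t$. Define also

$$e_t=-\Gamma\big(F_{i_t}(y_t)-F_{i_t}(\omega_t)\big),\qquad f_t=\Gamma\big(F(z_t)-F(\omega_t)\big),\qquad\delta_t^2=a_t^2+\|z_t-x_t\|^2 .$$

Let $j_t$ be the value that $v_{t+1}-v_t$ takes if step $t$ is a refresh. Then

$$\|e_t\|\le ha_t,\qquad\|f_t\|\le2h\delta_t,\qquad\|v_t\|+\|j_t\|=O(\delta_t),\qquad\|x_t\|\le2\|\omega_t\|.$$

The update (2) can be written as $z_{t+1}=\operatorname{prox}_{pD_t}(\alpha z_t+px_t+pe_t)$. So for some $r_t\in\partial D_t(z_{t+1})$,

$$z_{t+1}=\alpha z_t+px_t+p(e_t-r_t),\qquad\|y_t-z_{t+1}\|\le p\|e_t\|. \tag{8}$$

As $x_t$ minimizes $D_t$, nonexpansiveness gives $\|z_{t+1}-x_t\|\le\alpha\|z_t-x_t\|+p\|e_t\|$. In particular $\|z_{t+1}-z_t\|=O(\delta_t)$, and

$$\|z_{t+1}-x_t\|^2\le\alpha\|z_t-x_t\|^2+pa_t^2 .$$

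A refresh moves $x_t$ by $O(a_t)$. Using $\|u+u'\|^2\le\frac32\|u\|^2+3\|u'\|^2$ in that case, we obtain

$$\mathbb E_t\|z_{t+1}-x_{t+1}\|^2\le(1-p/2)\|z_t-x_t\|^2+Cpa_t^2. \tag{9}$$

It remains to control $r_t$ and $j_t$, which can be large for a nonsmooth $g$. The next lemma is a discrete relative of the fact that a subgradient flow never speeds up (Brezis, 1973). Let $\rho_t$ be the distance from $z_t$ to the segment $[\omega_t,x_t]$, and put

$$E_t=D_t(z_t)+\tfrac12\|v_t\|^2+\tfrac1{24}\rho_t^2 .$$

**Lemma 3.** *We have $E_1\le Cn\mathcal V_0$ and, for $t\ge1$,*

$$\mathbb E_tE_{t+1}\le\Big(1-\frac m8\Big)E_t-\frac p8\big(\|r_t\|^2+\|j_t\|^2\big)+Cp\Big(h^2+p^2+\frac h\kappa\Big)\delta_t^2. \tag{10}$$

*Proof.* Apply the subgradient inequality for $r_t$ at $z_t$ and $x_t$, with weights $\alpha$ and $p$. By (8),

$$D_t(z_{t+1})\le\alpha D_t(z_t)-p\langle r_t,r_t-e_t\rangle\le\alpha D_t(z_t)-\tfrac p2\|r_t\|^2+\tfrac p2\|e_t\|^2 .$$

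Without a refresh, $D_t$ and $v_t$ do not change. With a refresh, $\xi_{t+1}-\xi_t=-j_t-f_t$ and $x_{t+1}=z_t+v_{t+1}$. In that case

$$D_{t+1}(z_{t+1})-D_t(z_{t+1})=-D_t(x_{t+1})+\langle j_t+f_t,\ z_{t+1}-z_t-v_{t+1}\rangle, \tag{11}$$

$$\tfrac12\|v_{t+1}\|^2-\tfrac12\|v_t\|^2=\langle j_t,v_{t+1}\rangle-\tfrac12\|j_t\|^2 .$$

The sum of these two increments is at most

$$-\tfrac12\|j_t\|^2-\langle f_t,v_t\rangle-\langle f_t,j_t\rangle+\langle j_t+f_t,z_{t+1}-z_t\rangle .$$

Let $\tilde z$ be the point of the segment nearest to $z_t$. Monotonicity gives $\langle F(\tilde z)-F(\omega_t),v_t\rangle\ge0$, so $-\langle f_t,v_t\rangle\le h\rho_t\|v_t\|$. By (8), $\|z_{t+1}-z_t\|\le p(2\delta_t+\|r_t\|)$.

Now use $p\|j_t\|\|r_t\|\le\frac16(\|j_t\|^2+\|r_t\|^2)$, and apply Young's inequality to the other products. For $\bar E_t=D_t(z_t)+\frac12\|v_t\|^2$ this gives

$$\mathbb E_t\bar E_{t+1}\le\bar E_t-pD_t(z_t)-\tfrac p4\big(\|r_t\|^2+\|j_t\|^2\big)+\tfrac p{48}\rho_t^2+Cp(h^2+p^2)\delta_t^2 .$$

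Without a refresh, convexity of the distance gives $\rho_{t+1}\le\alpha\rho_t+p\|e_t-r_t\|$. With a refresh, $\rho_{t+1}\le\|z_{t+1}-z_t\|$. Hence

$$\mathbb E_t\rho_{t+1}^2\le\alpha\rho_t^2+3p\|r_t\|^2+Cp(h^2+p^2)\delta_t^2 .$$

Add $1/24$ of this inequality to the previous one. Since $m/8\le p/2$ and $m\|v_t\|^2\le Cp(h/\kappa)\delta_t^2$, we obtain (10).

For the initial bound, (8) gives $\|r_0\|=O(n\sqrt{\mathcal V_0})$. Thus $D_0(z_1)\le\langle r_0,z_1-x_0\rangle\le Cn\mathcal V_0$. The increment (11) and the other terms of $E_1$ are at most $C\mathcal V_0$. ∎

### C.3 Proof of Theorem 2 and Corollary 2

Put $\mathcal U_t=U_t(z_t,\omega_t,v_t)$ and $\eta_t=(h+p)\delta_t+\|r_t\|+\|j_t\|$. Lemma 2, relation (8) and the Lipschitz property of $U_{t+1}$ give

$$p\big[G_t(y_t)-G_t(\omega_t)\big]=\mathcal U_t-\mathbb E_t\mathcal U_{t+1}+O(Lp\eta_t).$$

Take the inner product with $\omega_t$. Replacing $\omega_t$ by $y_t$ on the left costs $O(Lp\delta_t^2)$. Also,

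$$\mathbb E_t\langle\mathcal U_{t+1},\omega_{t+1}-\omega_t\rangle=p\langle U_{t+1}(z_{t+1},z_t,v_t+j_t),z_t-\omega_t\rangle=O(Lp\delta_t^2).$$

Therefore

$$pb_t=\langle\mathcal U_t,\omega_t\rangle-\mathbb E_t\langle\mathcal U_{t+1},\omega_{t+1}\rangle+O\big(Lp\delta_t^2+Lp\eta_t\|\omega_t\|\big).$$

Define $\Phi_t=\mathcal V_t-2\Gamma\langle\mathcal U_t,\omega_t\rangle$. The correction is $O(h\mathcal V_t)$, so $\mathcal V_t/2\le\Phi_t\le2\mathcal V_t$. Insert the formula for $b_t$ into Lemma 1 and use

$$Chp\,\eta_t\|\omega_t\|\le\tfrac m4\mathcal V_t+C'ph\kappa\,\eta_t^2 .$$

The result is

$$\mathbb E_t\Phi_{t+1}\le\Big(1-\frac m8\Big)\Phi_t-\frac p2a_t^2+Chp\,\delta_t^2+Cph\kappa\,\eta_t^2. \tag{12}$$

Let

$$\Psi_t=\Phi_t+c_1\|z_t-x_t\|^2+C_1h\kappa E_t .$$

Choose $c_1\le1$ so small that the term $c_1Cpa_t^2$ from (9) is at most $pa_t^2/4$. Choose $C_1$ so large that (10) absorbs the terms $\|r_t\|^2$ and $\|j_t\|^2$ in (12). Then, for $t\ge1$,

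$$\mathbb E_t\Psi_{t+1}\le\Big(1-\frac m8\Big)\Psi_t-p\delta_t^2\Big[\frac{c_1}4-C\big(h+h^3\kappa+h\kappa p^2\big)\Big].$$

The bracket is nonnegative when $h\le c\min\{\kappa^{-1/3},n^2/\kappa\}$. Since $\Psi_T\ge\mathcal V_T/2$ and $\Psi_1\le Cn\kappa\mathcal V_0$, the first claim follows.

If the operators are affine and $g=0$, then $r_t=0$, $j_t=-f_t$, and (6) is exact. So (12) holds with $\eta_t=h\delta_t$. Taking $C_1=0$ removes the term $h\kappa p^2$.

Corollary 2 follows because $1/m=n\kappa/h$ and an iteration costs three calls on average. ∎

## Appendix D. Random Reshuffling

### D.1 Proof of Theorem 3

We bound $\mathbb Eb_t$ by swapping two positions of the permutation, following the coupling idea of Nagaraj et al. (2019). Define

$$\varphi_i(y,\omega)=\langle(F_i-F)(y)-(F_i-F)(\omega),\ y\rangle .$$

Then $\sum_i\varphi_i=0$ and $b_t=\varphi_{i_t}(y_t,\omega_t)$.

For $s$ in the same epoch as $t$, let $(y_t^{(s)},\omega_t^{(s)})$ come from the run with $i_s$ and $i_t$ exchanged and with the same coins. The exchange preserves the law of the indices, so

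$$\mathbb E\varphi_{i_s}(y_t,\omega_t)=\mathbb E\varphi_{i_t}(y_t^{(s)},\omega_t^{(s)}).$$

The left sides sum to zero over the epoch. For $s\ge t$ the exchange does not affect $(y_t,\omega_t)$. Hence

$$\mathbb Eb_t=\frac1n\sum_{s<t}\mathbb E\big[\varphi_{i_t}(y_t,\omega_t)-\varphi_{i_t}(y_t^{(s)},\omega_t^{(s)})\big],$$

where $s$ ranges over the current epoch.

After step $s$, the two runs have the same snapshot, and their iterates differ by at most $2\gamma La_s$. Each later step before $t$ multiplies the larger of the two differences by at most $1+4\gamma L$. Since $h\le1$, both $\|y_t-y_t^{(s)}\|$ and $\|\omega_t-\omega_t^{(s)}\|$ are at most $\Delta_s=C\gamma La_s$. So the bracket is at most

$$4L\Delta_s\|y_t\|+2L(a_t+2\Delta_s)\Delta_s\le CL\Delta_s\big(\sqrt{\mathcal V_t}+\Delta_s\big)$$

in absolute value. Young's inequality and Lemma 1 give

$$V_{t+1}\le\Big(1-\frac m4\Big)V_t-\frac p2\mathbb Ea_t^2+\frac{C\gamma^3L^3\kappa}n\sum_{s<t}\mathbb Ea_s^2 .$$

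Multiply by $(1-m/4)^{-t-1}$ and sum over $t<T$. Within one epoch these weights differ by a factor of at most $2$, and each $s$ occurs for at most $n$ values of $t$. The last sum is therefore absorbed when $2C\gamma^3L^3\kappa\le p/2$, that is, when $\gamma L\le c(n\kappa)^{-1/3}$. ∎

### D.2 Proof of Theorem 4

By B.1 we may assume $\gamma L\le1$. Let $(\epsilon_i)$ consist of $\lfloor n/3\rfloor$ copies of $(1,-\frac12,-\frac12)$, padded with zeros. In (3), take the complex scalars $A_i=p(\chi+b\epsilon_i)$ with $|\chi|,|b|\le1$.

**The leading eigenvalue.** Epochs are independent. So the mean of $(z-\omega,\omega)$ is multiplied in each epoch by a $2\times2$ matrix $M(\chi,b)$. This matrix is a polynomial in $\chi$ and $b$. It is bounded by an absolute constant, because each step is $I+O(p)$.

At $\chi=0$ it is triangular. One eigenvalue is $1$, and the other has modulus at most $(1-p)^n\le1/e$. The quadratic formula and Cauchy's estimates then give, for $|\chi|\le c$, an eigenvalue

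$$\Lambda=1-K(b)\chi+O(|\chi|^2),$$

where $K$ is analytic and $O(1)$ on the unit disc. Writing primes for derivatives in $\chi$, and evaluating at $\chi=0$,

$$-K=M_{22}'+\frac{M_{21}M_{12}'}{1-M_{11}} .$$

This is the mean displacement of $\omega$ per epoch in the steady state of the linearized recursion. In other words, $-K=p\sum_{t=0}^{n-1}\mathbb E\tilde d_t$, where $(\tilde d_t)_{t\in\mathbb Z}$ is the bounded solution of

$$\tilde d_{t+1}=(1-pb\epsilon_{i_t})(\alpha\tilde d_t-p)-p\tilde d_t$$

with independent epochs. The variable $u_t=p-\alpha\tilde d_t$ satisfies

$$u_{t+1}=(1-2p-\alpha pb\epsilon_{i_t})u_t+p(1+p).$$

Solving this recursion gives

$$K(b)=-\frac p\alpha+\frac{p^2(1+p)}\alpha\sum_{t=0}^{n-1}\sum_{k\ge0}\mathbb E\prod_{j=1}^k\big(1-2p-\alpha pb\,\epsilon_{i_{t-j}}\big). \tag{13}$$

**Its Taylor coefficients.** Write $K=\sum_lK_lb^l$. All $K_l$ are real, and $K_1=0$.

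For $l\in\{2,3\}$, a product of the values $\epsilon_{i_s}$ at $l$ distinct times has mean zero unless all these times lie in one epoch. In that case its mean is

$$m_2=-\frac{\sum_i\epsilon_i^2}{n(n-1)}\qquad\text{or}\qquad m_3=\frac{2\sum_i\epsilon_i^3}{n(n-1)(n-2)} .$$

So all nonzero contributions to $K_l$ have the same sign. For $2n\le k<3n$, the product in (13) covers a complete epoch, and $(1-2p)^k\ge3^{-9}$. Counting only these terms gives

$$|K_l|\ge c\,p^{2+l}n^2\binom nl|m_l| .$$

Thus $|K_2|\ge c/n$ and $|K_3|\ge c/n^2$. For $0<\beta\le c/n$, it follows that

$$|\operatorname{Im}K(e^{\mathrm i\pi/4}\beta)|\ge c\beta^2/n,\qquad|\operatorname{Im}K(\mathrm i\beta)|\ge c\beta^3/n^2 .$$

The remainders absorbed here are $O(\beta^3)$ and $O(\beta^5)$, respectively.

**The problems.** Put $\bar m=nm\le n/\kappa$ and $\chi=\bar m\pm\mathrm i\sqrt{\bar m}$. Then $F$ is $\mu$-strongly monotone. For the appropriate sign,

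$$\operatorname{Re}\Lambda\ge1+\sqrt{\bar m}\,|\operatorname{Im}K|-C\bar m .$$

With a large absolute constant $C_2$, choose $b$ as follows.

- For (a), take $b=e^{\mathrm i\pi/4}\beta$ with $\beta=C_2(n^2\bar m)^{1/4}$.
- For (b), take $b=\mathrm i\beta$ with $\beta=C_2(n^4\bar m)^{1/6}$. Here every $F_i$ is $\mu$-strongly monotone.

The hypothesis $\kappa\ge Cn^{11}$ ensures $\beta\le c/n$ and $|\chi|\le c$. In both cases $|\Lambda|>1$. Starting from the corresponding eigenvector, the error after $S$ epochs is at least $|\Lambda|^{2S}V_0$.

Since $|\chi|\le2\beta$, Assumption 1 holds whenever $3\beta\le\kappa\bar m$. This is true if $\bar m\ge Cn^{2/3}\kappa^{-4/3}$ in case (a), and if $\bar m\ge Cn^{4/5}\kappa^{-6/5}$ in case (b).

For smaller $\bar m$, use the slow problem. By (4), it needs $\Omega\big((n/\bar m)\log\frac1\varepsilon\big)$ iterations, which gives the two stated bounds. ∎
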